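\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\curl}{curl}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Area Enclosed by Trajectories and the Convergence of Anti-Windup and Projection Dynamics Beyond Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saturated integrator with anti-windup compensation is known to solve a variational inequality if the feedback that drives it is a gradient field or is strongly monotone. We show that monotonicity is needed only on average over planes: it suffices that the two smallest eigenvalues of the symmetrized Jacobian have a positive sum. Such problems can have many isolated solutions, no potential, and no weak Minty solution. Nevertheless, every bounded trajectory of the anti-windup flow, of the discontinuous projected dynamical system, and of the classical projection algorithm converges to a single solution. The bounds are dimension-free, and the step sizes have the same order as in the strongly monotone case. We also prove that, among convex and rotation-invariant conditions on the Jacobian that leave a margin, this condition and symmetry are the only maximal ones that guarantee convergence. The main tool is a convergence principle for iterated area-contracting maps.
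\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} integral controller with a saturated output and an anti-windup term has steady states that solve a variational inequality over the set of admissible inputs, even though the controller holds no description of that set. Hauswirth, D\"orfler, and Teel proved that such a loop approaches the solutions in two situations: when the feedback is the gradient of a possibly non-convex cost~\cite{source}, and when it is strongly monotone~\cite[Th.~6.4]{awa}. They asked whether their analysis carries over to other dynamics, saddle-point flows among them.

The question matters because the feedback is seldom an exact gradient. An inaccurate plant sensitivity, competing agents, or a min-max objective all destroy the symmetry of its Jacobian. The guarantees available in feedback optimization then rest on monotonicity~\cite{colombino,simpson}. Monotonicity forces the solution set to be convex, and so excludes the multiple isolated operating points that~\cite{source} can handle. In this paper we determine how far it can be relaxed.

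\subsection{Simplified Problem Formulation}

Let $\calC\subset\bbR^n$, $n\ge2$, be closed and convex, with projection $P_\calC$, tangent cones $T_u\calC$, and normal cones $N_u\calC$. Given an $L$-Lipschitz map $F$, we seek $u\in\calC$ with
\begin{equation}\label{eq:vi}
0\in F(u)+N_u\calC .
\end{equation}
The anti-windup flow, the projected dynamical system that it approximates as $K\to0^+$, and the projection algorithm are
\begin{align}
\dot x&=-F(u)-\tfrac1K(x-u),\qquad u=P_\calC(x),\label{eq:aw}\\
\dot u&=P_{T_u\calC}(-F(u)),\label{eq:pds}\\
u_{k+1}&=P_\calC(u_k-KF(u_k)).\label{eq:pa}
\end{align}
Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of the symmetric part of the Jacobian $\nabla F$. Strong monotonicity means $\lambda_1\ge\mu>0$. It makes~\eqref{eq:pa} a contraction for $K<2\mu/L^2$~\cite[Th.~12.1.2]{fp}. We call $F$ \emph{$\mu$-area-monotone} if, almost everywhere,
\begin{equation}\label{eq:am}
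\tfrac12(\lambda_1+\lambda_2)\ge\mu .
\end{equation}
This permits one expanding direction at each point. The direction need not be known and may vary from point to point. The skew part of $\nabla F$ is restricted only through $L$.

For example, $F(p,q)=(\sin p-\frac p2+q,\;2q-p)$ is the saddle-point field of $-\cos p-\frac{p^2}4+pq-q^2$, and it satisfies~\eqref{eq:am} with $\mu=\frac14$. On the line $p=2q$ it equals $(\sin p,0)$. Thus it has infinitely many isolated zeros. Moreover, no zero $u^\star$ satisfies a weak Minty condition $\ip{F(u)}{u-u^\star}\ge-\varrho\|F(u)\|^2$, whatever $\varrho$ is: the inequality fails on that line next to any other zero.

\subsection{Contributions}

For $\mu$-area-monotone $F$ with $\mu>0$ we prove the following.
\begin{enumerate}
\item Every bounded orbit of~\eqref{eq:pa}, and of the sampled version of~\eqref{eq:aw}, converges to a single solution if $K\le\mu/(6L^2)$. This range is optimal up to a factor of $12$. For compact $\calC$, an $\varepsilon$-solution is found in $O(\varepsilon^{-2})$ steps, independently of $n$.
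\item Bounded solutions of~\eqref{eq:pds}, and of~\eqref{eq:aw} for $K<4\mu/L^2$, converge as well, with estimates that are uniform as $K\to0^+$.
\item Convergence persists in closed loop with a stable dynamic plant, on prox-regular sets up to a sharp curvature bound, and for splitting methods with an arbitrary maximal monotone operator.
\item There is no third class. A convex, rotation-invariant condition on $\nabla F$ with a margin guarantees convergence if and only if it implies symmetry or implies $\lambda_1+\lambda_2>0$.
\end{enumerate}

\subsection{Solution Approach \& Related Work}

The descent argument of~\cite{source} shows that $\ip{F(u)}{\dot u}\le0$ along a projected trajectory, and this step does not use that $F$ is a gradient. A trajectory that almost closes up therefore carries circulation. By Stokes' theorem it must enclose area, whereas~\eqref{eq:am} makes the dynamics shrink area. We quantify this conflict and deduce that a trajectory can never return close to a point from which it has moved far away.

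For unconstrained $C^1$ flows, \eqref{eq:am} is the hypothesis of Smith's autonomous convergence theorem~\cite{smith}. Li and Muldowney extended that theorem by tracking surfaces that span closed orbits~\cite{lm}, and the property is now called $2$-contraction~\cite{wkm}. These proofs rely on Pugh's closing lemma. A version for a class of nonsmooth fields was recently obtained and applied to best-response dynamics in~\cite{br}. For fixed $K>0$, the qualitative convergence of~\eqref{eq:aw} is a result of this type, once one observes that the flow contracts area. The use of Stokes' theorem to exclude cycles is also classical~\cite{bvd}.

The systems~\eqref{eq:pds} and~\eqref{eq:pa} present a different difficulty. The first is discontinuous. The second iterates a non-invertible map whose Jacobian is far from the identity however small $K$ is. For maps, area contraction excludes invariant closed curves~\cite{mm}, but it excludes neither periodic orbits nor chaos, as the H\'enon map shows~\cite{henon}. Our main new device is a functional that adds to the enclosed area the squared lengths of arcs joining consecutive iterates (Proposition~\ref{prop:key}).

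Without structure, solving~\eqref{eq:vi} takes exponentially many evaluations of $F$~\cite{hpv}. The established relaxations of monotonicity include cohypomonotonicity~\cite{cp} and the weak Minty condition~\cite{ddj}, both of which the example above violates. Almost averaged maps are studied in~\cite{ltt}, where convergence is local and requires metric subregularity. We are not aware of an earlier convergence result for~\eqref{eq:pds} or~\eqref{eq:pa} under~\eqref{eq:am}.

\subsection{Organization}

Section~\ref{sec:prelim} collects background material, and Section~\ref{sec:area} develops the convergence principle. The main results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:disc}--\ref{sec:rest}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\bbB$ for the closed unit ball. The area of the parallelogram spanned by $a,b$ is $\|a\wedge b\|$. The symbols $v_1,v_2$ always denote an orthonormal pair, and $J$ is the planar rotation by $\pi/2$. For a smooth field $Z$ we set $\curl Z:=\nabla Z-\nabla Z^\top$. A skew matrix $\Omega$ satisfies $|\ip{\Omega a}{b}|\le\|\Omega\|\|a\wedge b\|$ and $\|\Omega\|=\max\ip{\Omega v_1}{v_2}$. The letter $c$ denotes absolute constants, which may change from line to line.

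\subsection{Area-Monotone Maps}

Condition~\eqref{eq:am} says that $A=\nabla F$ satisfies $\ip{Av_1}{v_1}+\ip{Av_2}{v_2}\ge2\mu$ for all $v_1,v_2$. This is a convex condition on $A$, so it is preserved by mollification. For a matrix $M$ with singular values $s_1\ge s_2\ge\dots$, let
\[
\Theta(M):=\tfrac12(s_1^2+s_2^2)=\max_{v_1,v_2}\tfrac12\big(\|Mv_1\|^2+\|Mv_2\|^2\big).
\]
The function $\Theta$ is convex and bounds $\|Mv_1\wedge Mv_2\|$. It does not increase when $M$ is multiplied on either side by a matrix of norm at most one. If $A$ satisfies~\eqref{eq:am} and $\|A\|\le L$, then $\mu\le L$ and
\begin{equation}\label{eq:theta}
\Theta(I-KA)\le1-2K\mu+K^2L^2 .
\end{equation}

\subsection{Proximal Maps \& Differential Inclusions}\label{sec:incl}

Let $g=g_0+\iota_\calC$, where $g_0:\bbR^n\to\bbR$ is convex and $\iota_\calC$ is the indicator function of a non-empty closed convex set. For $K>0$ the proximal map $P:=(I+K\partial g)^{-1}$ takes values in $\calC$, and $P=P_\calC$ if $g_0=0$. It is firmly nonexpansive, and $\frac1K(I-P)$ is the gradient of the convex Moreau envelope of $g$~\cite{brezis}. Consequently, mollifications of $P$ take values in $\calC$ and have symmetric Jacobians $D$ with $0\preceq D\preceq I$.

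If $G$ is a function of the same form as $g$ and $H:\bbR^n\to\bbR^n$ is $L$-Lipschitz, then
\begin{equation}\label{eq:incl}
\dot x\in-\partial G(x)-H(x)
\end{equation}
has a unique complete, locally Lipschitz solution from each point of $\operatorname{dom}G$. The time-$t$ map is $e^{Lt}$-Lipschitz, and $\frac d{dt}G(x)=-\ip{\dot x+H(x)}{\dot x}$ almost everywhere~\cite[Ch.~III]{brezis}.

\section{Enclosed Area and Bounded Turning of Orbits}\label{sec:area}

\subsection{The Area of a Cycle}

A \emph{cycle} $\Gamma$ is a finite formal sum of oriented closed Lipschitz curves. We write $\oint_\Gamma Z$ for the line integral of a field $Z$ and $\Psi\Gamma$ for the image of $\Gamma$ under a Lipschitz map $\Psi$. In the spirit of Whitney's flat norm~\cite{whitney}, we measure the area enclosed by $\Gamma$ by
\[
\calA(\Gamma):=\sup\Big\{\oint_\Gamma Z\;\Big|\;Z\in C^\infty(\bbR^n,\bbR^n),\ \|\curl Z\|\le1\text{ everywhere}\Big\}.
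\]
This quantity is subadditive and does not depend on the overall orientation. It is unchanged if a segment is inserted and traversed forth and back. By Stokes' theorem, it is at most the area of any Lipschitz surface with boundary $\Gamma$. In particular it is finite, and it is at most $\frac12ab$ for a triangle with two sides of lengths $a$ and $b$.

We pass to limits as follows. If uniformly Lipschitz functions on an interval converge pointwise, then they converge uniformly and their derivatives converge weakly$^*$ in $L^\infty$. Hence line integrals converge.

\begin{lemma}\label{lem:basic}
Let $\Gamma$ be a cycle.
\begin{enumerate}
\item[(i)] If $H$ is $L$-Lipschitz, then $|\oint_\Gamma H|\le2L\calA(\Gamma)$.
\item[(ii)] If $\varphi,\psi:\bbR^n\to\bbR$ are $1$-Lipschitz, then $\oint_\Gamma\varphi\,d\psi\le\calA(\Gamma)$.
\item[(iii)] If an arc $\gamma$ has length $\ell$ and its chord $\bar\gamma$ has length $d$, then $\calA(\gamma-\bar\gamma)\le\ell\sqrt{(\ell^2-d^2)/12}$.
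\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), mollify and use $\|\curl H\|\le2L$ and $\|\curl(\varphi\nabla\psi)\|=\|\nabla\varphi\wedge\nabla\psi\|\le1$.

For (iii), parametrize both arcs on $[0,1]$ at constant speed and put $z:=\gamma-\bar\gamma$. Then $z(0)=z(1)=0$ and $\int\|z'\|^2=\ell^2-d^2$. The surface $(s,r)\mapsto\bar\gamma(s)+rz(s)$ on $[0,1]^2$ has area at most $\ell\int\|z\|$. Integration by parts and the Cauchy--Schwarz inequality give $\int\|z\|\le\int|s-\frac12|\,\|z'\|\,ds\le\sqrt{(\ell^2-d^2)/12}$.
\end{proof}

\begin{lemma}\label{lem:push}
Let $q>0$, and let smooth maps $\Psi,Y:\bbR^n\to\bbR^n$ satisfy
$\|\nabla\Psi v_1\wedge\nabla\Psi v_2\|+|\ip{(\curl Y)v_1}{v_2}|\le q$
at every point and for all $v_1,v_2$. Then
\begin{equation}\label{eq:push}
\calA(\Psi\Gamma)+\oint_\Gamma Y\le q\,\calA(\Gamma)\qquad\text{for all cycles }\Gamma .
\end{equation}
Moreover, \eqref{eq:push} is preserved under pointwise limits of triples $(\Psi,Y,q)$ with uniformly Lipschitz $\Psi$ and $Y$.
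\end{lemma}

\begin{proof}
Let $\|\curl Z\|\le1$ and $\tilde Z:=\nabla\Psi^\top(Z\circ\Psi)+Y$. Then $\curl\tilde Z=\nabla\Psi^\top((\curl Z)\circ\Psi)\nabla\Psi+\curl Y$ has norm at most $q$. Thus $\oint_{\Psi\Gamma}Z+\oint_\Gamma Y=\oint_\Gamma\tilde Z\le q\calA(\Gamma)$. For fixed $Z$, the inequality between the outer terms passes to limits. Taking the supremum over $Z$ proves both claims.
\end{proof}

If~\eqref{eq:push} holds with $Y=0$, we say that $\Psi$ has \emph{area factor} $q$. Area factors multiply under composition.

\subsection{Bounded Turning}

A sequence has \emph{$\rho$-bounded turning} if $\|x_k-x_j\|\le\rho\|x_i-x_j\|$ whenever $i\le k\le j$. We use the same term for curves. The case $\rho=1$ is that of self-contracted curves, which arise from convex gradient flows~\cite{dls}. A sequence or curve with bounded turning that has a cluster point converges, as one sees by taking $x_i$ and $x_j$ near the cluster point. Hence it either converges or tends to infinity in norm.

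For a segment $x_i,\dots,x_j$ of a sequence, let $\Pi$ be the closed polygon $x_i,\dots,x_j,x_i$, and set
\[
\Delta_k:=x_{k+1}-x_k,\qquad Q:=\sum_{k=i}^{j-1}\|\Delta_k\|^2,\qquad w:=\|x_j-x_i\|,\qquad R:=w\big(w+\sqrt Q\big).
\]

\begin{lemma}\label{lem:turn}
If $2\calA(\Pi)+Q\le Bw^2$ for every segment, then the sequence has $(1+B)$-bounded turning.
\end{lemma}

\begin{proof}
We may assume that the sequence is finite and not constant. Segments with $w=0$ are constant, since they have $Q=0$. So there is a least turning constant $\rho\ge1$, and there are $i\le k\le j$ with $\|x_k-x_j\|=\rho w$, where $w=\|x_i-x_j\|>0$. Define the $1$-Lipschitz functions
\[
\psi(y):=\|y-x_k\|,\qquad\varphi(y):=\min\Big\{\psi(y)/\rho,\ \min_{i\le p\le k}\|y-x_p\|\Big\}.
\]
Then $\varphi(x_l)=0$ for $i\le l\le k$. For $k\le l\le j$, the definition of $\rho$ gives $\varphi(x_l)=\psi(x_l)/\rho$. Therefore
\[
\sum_{l=i}^{j-1}\frac{\varphi(x_l)+\varphi(x_{l+1})}2\big(\psi(x_{l+1})-\psi(x_l)\big)=\frac{\psi(x_j)^2}{2\rho}=\frac{\rho w^2}2 .
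\]
On the $l$th edge, $\varphi$ differs from the mean of its end values by at most $\frac12\|\Delta_l\|$. So the $l$th term differs from $\int\varphi\,d\psi$ over that edge by at most $\frac12\|\Delta_l\|^2$. On the closing edge $|\int\varphi\,d\psi|\le\frac12w^2$, because $\varphi(x_i)=0$. Lemma~\ref{lem:basic}(ii) now yields $\rho w^2-Q-w^2\le2\calA(\Pi)$, and so $\rho\le1+B$.
\end{proof}

\subsection{A Convergence Principle for Area-Contracting Maps}

For $\zeta\in[0,1)$, call $(x_k)$ a \emph{$\zeta$-orbit} of $\Psi$ if $\|x_{k+1}-\Psi(x_k)\|\le\zeta\|\Delta_k\|$ for all $k$.

\begin{proposition}\label{prop:key}
Let $\Psi:\bbR^n\to\bbR^n$ be $\lambda$-Lipschitz with $\lambda\ge1$, let $Y$ be a continuous field, and let $\delta,\beta>0$ be such that
\begin{equation}\label{eq:H1}
\calA(\Psi\Gamma)+\oint_\Gamma Y\le(1-\delta)\calA(\Gamma),\qquad\Big|\oint_\Gamma Y\Big|\le\beta\calA(\Gamma)
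\end{equation}
for all cycles $\Gamma$. Suppose that $\chi:=\frac34\big((\lambda+2\zeta)^2-1\big)+\frac14(\delta+\beta)\le\frac12$. Let $(x_k)$ be a $\zeta$-orbit, and let $m\in(0,1]$ be such that every segment satisfies
\begin{equation}\label{eq:H2}
\oint_\Pi Y\ge(\chi+m)Q-2R .
\end{equation}
Then every segment satisfies $Q\le64w^2/m^2$ and $\calA(\Pi)\le32w^2/(m\delta)$. Furthermore, $(x_k)$ has bounded turning with constant $1+64/(m\delta)+64/m^2$.
\end{proposition}

\begin{proof}
Label the segment $x_0,\dots,x_N$. We first show that
\begin{equation}\label{eq:iso}
\delta\calA(\Pi)+\oint_\Pi Y\le\chi Q+5R .
\end{equation}
The left side vanishes for $N=1$, so let $N\ge2$. Let $\Pi^0$ and $\Pi^1$ be the closed polygons with vertices $x_0,\dots,x_{N-1}$ and $x_1,\dots,x_N$, respectively. Let $Q^0,Q^1$ be the sums of their squared edge lengths. Both sums are at most $\bar Q:=(\sqrt Q+w)^2\le Q+2R$. Since $\Pi-\Pi^0$ is the triangle $x_{N-1},x_N,x_0$, we have $\calA(\Pi-\Pi^0)\le\frac12R$.

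\emph{Step 1: Curved polygons.} A \emph{curved polygon} $\Gamma$ over $\Pi^p$, $p\in\{0,1\}$, is obtained by replacing each edge with a Lipschitz arc having the same endpoints. Let $S(\Gamma)$ be the sum of the squared lengths of these arcs, and put
\[
W(\Gamma):=\calA(\Gamma)+\tfrac12S(\Gamma),\qquad W^p:=\inf_{\Gamma\text{ over }\Pi^p}W(\Gamma).
\]
Call $\Gamma$ \emph{taut} if $W(\Gamma)\le W(\Pi^p)$. The infimum may be restricted to taut $\Gamma$. For these, with $S=S(\Gamma)$, Lemma~\ref{lem:basic}(iii) and the Cauchy--Schwarz inequality give
\[
\tfrac12(S-Q^p)\le\calA(\Pi^p)-\calA(\Gamma)\le\calA(\Gamma-\Pi^p)\le\sqrt{S(S-Q^p)/12}.
\]
Hence $S-Q^p\le S/3$, and consequently
\begin{equation}\label{eq:taut}
S\le\tfrac32\bar Q,\qquad\calA(\Gamma-\Pi^p)\le\tfrac16S\le\tfrac14\bar Q .
\end{equation}

\emph{Step 2: Moving one vertex.} Let $\Gamma$ be taut over $\Pi^1$. Prolong the two arcs that meet at $x_N$ by the segment between $x_N$ and $x_0$. The result is a curved polygon over $\Pi^0$ with the same value of $\calA$. Its $S$ has grown by at most $2w\sqrt{2S(\Gamma)}+2w^2\le6R$. Thus
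\begin{equation}\label{eq:move}
W^0\le W^1+3R .
\end{equation}

\emph{Step 3: Applying $\Psi$.} Let $\Gamma$ be taut over $\Pi^0$ with $W(\Gamma)\le W^0+\varepsilon$, and put $S=S(\Gamma)$. In $\Psi\Gamma$, prolong the two arcs that meet at $\Psi(x_k)$ by the segment between $\Psi(x_k)$ and $x_{k+1}$, for each $k$. This gives a curved polygon over $\Pi^1$ with area $\calA(\Psi\Gamma)$. By Minkowski's inequality, its sum of squared lengths is at most
\[
\big(\lambda\sqrt S+2\zeta\sqrt Q\big)^2\le S+\big((\lambda+2\zeta)^2-1\big)\tfrac32\bar Q .
\]
Together with~\eqref{eq:H1}, this shows that
\[
W^1\le W(\Gamma)-\delta\calA(\Gamma)-\oint_\Gamma Y+\tfrac34\big((\lambda+2\zeta)^2-1\big)\bar Q .
\]
By~\eqref{eq:move} it follows that
\[
\delta\calA(\Gamma)+\oint_\Gamma Y\le\tfrac34\big((\lambda+2\zeta)^2-1\big)\bar Q+3R+\varepsilon .
\]
Replacing $\Gamma$ by $\Pi$ raises the left side by at most $(\delta+\beta)\calA(\Pi-\Gamma)\le(\delta+\beta)(\frac14\bar Q+\frac12R)$, by~\eqref{eq:taut}. Since $\delta+\beta\le4\chi\le2$, we obtain the bound $\chi\bar Q+4R+\varepsilon\le\chi Q+5R+\varepsilon$. Letting $\varepsilon\to0^+$ proves~\eqref{eq:iso}.

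\emph{Step 4: Conclusion.} By~\eqref{eq:H2} and~\eqref{eq:iso},
\[
\delta\calA(\Pi)+mQ\le7w^2+7w\sqrt Q\le\tfrac m2Q+\tfrac{32}mw^2 .
\]
This gives both estimates, and Lemma~\ref{lem:turn} gives the turning constant.
\end{proof}

In discrete time, the circulation bound~\eqref{eq:H2} will come from the displacement field of $\Psi$.

\begin{lemma}\label{lem:circ}
If $X:=\Psi-I$ is $\Lambda$-Lipschitz with $\Lambda\le2$, then every segment of a $\zeta$-orbit satisfies $\oint_\Pi X\ge(1-\zeta-\frac\Lambda2)Q-2R$.
\end{lemma}

\begin{proof}
Since $\|X(x_k)-\Delta_k\|\le\zeta\|\Delta_k\|$, we have $\ip{X(x_k+s\Delta_k)}{\Delta_k}\ge(1-\zeta-\Lambda s)\|\Delta_k\|^2$ for $s\in[0,1]$. On the closing edge, $\|X\|\le2\sqrt Q+2w$. Integrate and sum.
\end{proof}

\section{Problem Formulation \& Main Results}\label{sec:main}

From now on we allow a convex term $g_0$ in addition to the constraint. This will let us treat non-convex sets.

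\begin{assumption}\label{ass}
The function $g=g_0+\iota_\calC$ is as in Section~\ref{sec:incl}. For some $r>0$ and $\mu>0$, the map $F$ is $L$-Lipschitz and $\mu$-area-monotone on $\calC+r\bbB$. We write $\kappa:=L/\mu\ge1$.
\end{assumption}

A \emph{solution} is a point $u$ with $0\in F(u)+\partial g(u)$. For $K>0$ and $P=(I+K\partial g)^{-1}$, consider Robinson's normal map~\cite{robinson}
\[
F_K(x):=F(P(x))+\tfrac1K(x-P(x))\ \in\ F(P(x))+\partial g(P(x)).
\]
If $F_K(x)=0$, then $P(x)$ is a solution. The sampled anti-windup loop with step $h$ and errors $e_k$ is
\begin{equation}\label{eq:sampled}
x_{k+1}=x_k-hF_K(x_k)+e_k,\qquad u_k=P(x_k).
\end{equation}
For $g_0=0$, $h=K$, and $e_k=0$, the sequence $(u_k)$ obeys~\eqref{eq:pa}.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass} hold and let $0<h\le K\le\mu/(6L^2)$. Let $(x_k)$ satisfy~\eqref{eq:sampled} with $\|e_k\|\le\|x_{k+1}-x_k\|/(200\kappa)$. Then, for all $i\le k\le j$,
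\begin{equation}\label{eq:discbound}
\|x_k-x_j\|\le\frac{c\,\kappa}{h\mu}\|x_i-x_j\|,\qquad\sum_{l=i}^{j-1}\|x_{l+1}-x_l\|^2\le c\,\kappa^2\|x_i-x_j\|^2 .
\end{equation}
Either $x_k$ converges and $u_k$ converges to a solution, or $\|x_k\|\to\infty$. The latter is impossible if $\calC$ is compact.
\end{theorem}

\begin{remark}
Let $\calC$ have diameter $d$, and take $h=K=\mu/(6L^2)$ and $e_k=0$. Then $\|x_{N+1}-x_1\|\le\frac76d$, and~\eqref{eq:discbound} gives
\[
\min_{1\le k\le N}\operatorname{dist}\big(0,F(u_k)+\partial g(u_k)\big)\le c\,\kappa^2Ld/\sqrt N .
\]
The step size cannot be raised by a factor of $12$. Indeed, for $F=\mu I+\sqrt{L^2-\mu^2}\,J$, $\calC=\bbB\subset\bbR^2$, and $K=2\mu/L^2$, the iteration~\eqref{eq:pa} is a non-trivial rotation.
\end{remark}

In continuous time we consider
\begin{equation}\label{eq:flow}
\dot x=-F_K(x)\quad\text{if }K>0,\qquad\dot x\in-F(x)-\partial g(x),\ \ x(0)\in\calC\quad\text{if }K=0,
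\end{equation}
and we set $P:=P_\calC$ if $K=0$. For $g_0=0$ these systems are~\eqref{eq:aw} and~\eqref{eq:pds}.

\begin{theorem}\label{thm:flow}
Let Assumption~\ref{ass} hold, let $0\le K<4\mu/L^2$, and put $\nu:=\mu-KL^2/4$ and $\kappa_K:=L/\nu$. Every trajectory of~\eqref{eq:flow} has $c\,\kappa_K^3$-bounded turning, and
\[
\int_{s+1/L}^t\|\dot x\|^2\le c\,\kappa_K^3L\,\|x(t)-x(s)\|^2\qquad\text{for all }s\ge0,\ t\ge s+1/L .
\]
Either $x(t)$ converges and $P(x(t))$ converges to a solution, or $\|x(t)\|\to\infty$. The latter is impossible if $\calC$ is compact.
\end{theorem}

The same principle yields a counterpart of Krasnosel'skii's theorem~\cite{kras} for maps that may expand distances.

\begin{theorem}\label{thm:km}
Let $T:\bbR^n\to\bbR^n$ be Lipschitz and let $\sigma\in(0,1]$. Suppose that $\Theta(\nabla T)\le1-\sigma^2$ and $\|\nabla T\|\le1+\sigma/8$ almost everywhere. Then every orbit of $x_{k+1}=\frac12(x_k+T(x_k))$ has $c\,\sigma^{-3}$-bounded turning, and every bounded orbit converges to a fixed point of $T$.
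\end{theorem}

Next, we show that area monotonicity cannot be weakened. Call $\calJ\subset\bbR^{n\times n}$ a \emph{Jacobian class} if it is convex, is invariant under orthogonal changes of coordinates, and has a margin, meaning that for each $A\in\calJ$ there is $\varepsilon>0$ with $A-\varepsilon I\in\calJ$. Examples are the symmetric matrices, the matrices with $\lambda_1>0$, and the matrices with $\lambda_1+\lambda_2>0$.

\begin{theorem}\label{thm:class}
For a Jacobian class $\calJ$ the following are equivalent.
\begin{enumerate}
\item[(a)] For every $F\in C^1(\bbR^n,\bbR^n)$ with Jacobians in $\calJ$, every non-empty compact convex $\calC$, and all small enough $K>0$, all projected trajectories of~\eqref{eq:aw} approach the solution set of~\eqref{eq:vi}.
\item[(b)] For $\calC=\bbB$ and every linear $F\in\calJ$, this convergence holds for at least one $K>0$.
\item[(c)] All matrices in $\calJ$ are symmetric, or all matrices in $\calJ$ satisfy $\lambda_1+\lambda_2>0$.
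\end{enumerate}
\end{theorem}

We close with three consequences. In the first, $F$ is the steady-state map of a plant $z_{k+1}=f(z_k,u_k)$, $y_k=\pi(z_k,u_k)$. We assume that there are a function $V\ge0$ and constants $a\in[0,1)$, $b>0$ such that
\begin{equation}\label{eq:plant}
\|\pi(z,u)-F(u)\|\le V(z,u),\qquad V(f(z,u),u')\le aV(z,u)+b\|u'-u\|
\end{equation}
for all $z$ and all $u,u'\in\calC$. If $f$ and $\pi$ are Lipschitz and $f$ is a uniform contraction in $z$, one can take for $V$ a multiple of the distance from $z$ to the steady state.

\begin{corollary}\label{cor:plant}
Let Assumption~\ref{ass} and~\eqref{eq:plant} hold, let $\calC$ be compact, and let $0<K\le\mu/(6L^2)$. There is $h^\star>0$, depending only on $K,\kappa,a,b$, with the following property. For $0<h\le h^\star$ and every initial state, the controller
\[
x_{k+1}=x_k-h\big(y_k+\tfrac1K(x_k-u_k)\big),\qquad u_k=P(x_k),
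\]
drives $u_k$ to a solution and $V(z_k,u_k)$ to zero.
\end{corollary}

As in~\cite{source}, a Clarke regular set $\calS$ is \emph{$\alpha$-prox-regular} if $\ip{\eta}{y-u}\le\alpha\|\eta\|\|y-u\|^2$ for all $u,y\in\calS$ and $\eta\in N_u\calS$.

\begin{corollary}\label{cor:prox}
Let $\calS$ be compact and $\alpha$-prox-regular, and let $F$ satisfy Assumption~\ref{ass} with $\calC$ the convex hull of $\calS$. Put $M:=\max_\calS\|F\|$, and suppose that $2\alpha M<\mu$ and $0<K\le(\mu-2\alpha M)/(25L^2)$. Consider \eqref{eq:vi}--\eqref{eq:pa} with $\calS$ in place of $\calC$. Start~\eqref{eq:aw} in $\calS+KM\bbB$, and start~\eqref{eq:pds} and~\eqref{eq:pa} in $\calS$. Then, in each case, $u$ converges to a solution of~\eqref{eq:vi}.
\end{corollary}

The constant in $2\alpha M<\mu$ is sharp. For the unit circle and $F=\mu I+jJ$ with $j\ne0$, one has $2\alpha M=\sqrt{\mu^2+j^2}$, and~\eqref{eq:vi} has no solution.

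\begin{corollary}\label{cor:split}
Let $F$ be $L$-Lipschitz and $\mu$-area-monotone on $\bbR^n$, let $B$ be maximal monotone, and let $0<K\le\mu/(100L^2)$. Put $P_B:=(I+KB)^{-1}$ and $P_F:=(I+KF)^{-1}$. Every bounded orbit of $\frac12(I+T)$ converges in each of the following cases:
\begin{enumerate}
\item[(i)] $T=P_B\circ(I-KF)$ (relaxed forward-backward splitting);
\item[(ii)] $T=(2P_B-I)\circ(2P_F-I)$ (Douglas--Rachford splitting).
\end{enumerate}
If $x^\star$ is the limit, then $x^\star$ in case (i), and $P_F(x^\star)$ in case (ii), is a zero of $F+B$.
\end{corollary}

\section{Proofs of Theorems~\ref{thm:disc} and~\ref{thm:km}}\label{sec:disc}

Both proofs verify the hypotheses of Proposition~\ref{prop:key}, with $Y$ a multiple of $X=\Psi-I$.

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Put $\theta:=h/K\le1$ and $T:=(I-KF)\circ P$. Then $(x_k)$ is a $\zeta$-orbit of $\Psi:=I-hF_K=(1-\theta)I+\theta T$ with $\zeta=1/(200\kappa)$. This map is Lipschitz with constant $\lambda=1+hL$.

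Replace $F$ and $P$ by mollifications. Then $\nabla T=(I-KA)D$, where $A$ is as in~\eqref{eq:theta} and $\|D\|\le1$. Convexity of $\Theta$ gives
\[
\Theta(\nabla\Psi)\le1-h(2\mu-KL^2)\le1-\tfrac{11}6h\mu .
\]
By Lemma~\ref{lem:push}, the original $\Psi$ has area factor $1-\frac{11}6h\mu$. Since $I-P$ is a gradient, Lemma~\ref{lem:basic}(i) gives $|\oint_\Gamma X|=h|\oint_\Gamma F\circ P|\le2hL\calA(\Gamma)$. Hence~\eqref{eq:H1} holds with
\[
Y=\tfrac5{6\kappa}X,\qquad\beta=\tfrac53h\mu,\qquad\delta=\tfrac16h\mu .
\]
From $h\mu\le hL\le1/(6\kappa)$ we get $\lambda+2\zeta\le1+0.18/\kappa$, and so
\[
\chi\le\big(\tfrac34(0.36+0.18^2)+\tfrac{11}{144}\big)/\kappa\le0.38/\kappa .
\]
Firm nonexpansiveness of $P$ and the Cauchy--Schwarz inequality show that $X=-\theta(I-P+KF\circ P)$ is Lipschitz with constant $\theta\sqrt{1+K^2L^2}\le1.02\,\theta$. Lemma~\ref{lem:circ} therefore gives
\[
\oint_\Pi Y\ge\tfrac5{6\kappa}(1-0.005-0.51)Q-2R\ge\tfrac{0.4}\kappa Q-2R .
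\]
This is~\eqref{eq:H2} with $m=1/(50\kappa)$. Since $1/(h\mu)\ge6\kappa^2$, Proposition~\ref{prop:key} yields~\eqref{eq:discbound}.

By bounded turning, $x_k$ converges unless $\|x_k\|\to\infty$. A limit is a zero of $F_K$, because $h\|F_K(x_k)\|\le2\|\Delta_k\|$. If $\calC$ is compact, then $\|T(x)\|\le M'$ for some $M'$ and all $x$. In that case $\|\Delta_k\|\le2\|X(x_k)\|\le2\theta(\|x_k\|+M')$, so
\[
\|x_{k+1}\|\le(1-\theta+2\zeta\theta)\|x_k\|+2\theta M',
\]
and the sequence is bounded.
\end{proof}

In Theorem~\ref{thm:km} the curl of $X$ need not be small. Instead, averaging converts rotation into an additional loss of area.

\begin{proof}[Proof of Theorem~\ref{thm:km}]
Let $\Psi=\frac12(I+T)$, $X=\frac12(T-I)$, and $Y=\frac23\sigma X$. The hypotheses on $\nabla T$ are convex, so by Lemma~\ref{lem:push} we may take $T$ smooth when verifying the first part of~\eqref{eq:H1}. Put $a_i:=\|\nabla Xv_i\|$. The parallelogram law gives $\|\nabla\Psi v_i\|^2+a_i^2=\frac12(1+\|\nabla Tv_i\|^2)$. Hence
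\begin{align*}
\|\nabla\Psi v_1\wedge\nabla\Psi v_2\|&\le1-\tfrac12\sigma^2-\tfrac12(a_1^2+a_2^2),\\
|\ip{(\curl Y)v_1}{v_2}|&\le\tfrac23\sigma(a_1+a_2)\le\tfrac49\sigma^2+\tfrac12(a_1^2+a_2^2).
\end{align*}
So we can take $\delta=\sigma^2/18$. Since $\oint_\Gamma X=\frac12\oint_\Gamma T$ and $T$ is $\frac98$-Lipschitz, we can take $\beta=\frac34\sigma$.

Both $\Psi$ and $X$ are $(1+\frac\sigma{16})$-Lipschitz. With $\zeta=0$ this gives
\[
\chi\le\big(\tfrac34(\tfrac18+\tfrac1{256})+\tfrac14(\tfrac1{18}+\tfrac34)\big)\sigma\le0.3\,\sigma ,
\]
while Lemma~\ref{lem:circ} gives $\oint_\Pi Y\ge\frac5{16}\sigma Q-2R$. Thus Proposition~\ref{prop:key} applies with $m=\sigma/80$. The limit of an orbit is a fixed point by continuity.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}\label{sec:flow}

The turning constant in~\eqref{eq:discbound} blows up as $h\to0^+$, so we cannot simply pass to the limit. We apply Proposition~\ref{prop:key} to a time-$\tau$ map instead. Both systems in~\eqref{eq:flow} have the form~\eqref{eq:incl} with $H=F\circ P$. Here $G$ is the Moreau envelope of $g$ if $K>0$, and $G=g$ if $K=0$. Let $\Psi_\tau^K:\bbR^n\to\bbR^n$ be the time-$\tau$ map, precomposed with $P_\calC$ if $K=0$. It is $e^{L\tau}$-Lipschitz for every $K$.

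\subsection{Contraction of Area}

\begin{lemma}\label{lem:flowarea}
The map $\Psi_\tau^K$ has area factor $e^{-2\nu\tau}$.
\end{lemma}

\begin{proof}
First let $K>0$, and mollify $F$ and $P$, so that $\nabla F_K=AD+\frac1K(I-D)$. For a unit vector $v$ put $z:=(I-D)v$. Then $\ip zv\ge\|z\|^2$, and therefore
\[
\ip{\nabla F_Kv}{v}\ge\ip{Av}{v}-L\|z\|+\tfrac1K\|z\|^2\ge\ip{Av}{v}-\tfrac14KL^2 .
\]
By~\eqref{eq:theta} and Lemma~\ref{lem:push}, the Euler step $I-hF_K$ has area factor $1-2\nu h+h^2(L+\frac1K)^2$. Compose $N$ steps with $h=\tau/N$ and let $N\to\infty$.

For $K=0$, note that $P_\calC$ has area factor $1$. By Lemma~\ref{lem:push} it suffices to show that $\Psi_\tau^K\to\Psi_\tau^0$ pointwise on $\calC$ as $K\to0^+$. Let $\dot u=-F(u)-\xi$ with $\xi\in\partial g(u)$. The function $\xi$ is essentially bounded on $[0,\tau]$. Let $\dot x=-F_K(x)$ with $x(0)=u(0)$, and write $x=P(x)+K\eta$, so that $\eta\in\partial g(P(x))$. Monotonicity of $\partial g$ gives
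\begin{align*}
\tfrac12\tfrac d{dt}\|x-u\|^2&\le L\|x-u\|^2+K\|\eta\|\big(L\|x-u\|+\|\xi\|-\|\eta\|\big)\\
&\le L\|x-u\|^2+\tfrac K4\big(L\|x-u\|+\|\xi\|\big)^2 .
\end{align*}
Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Circulation Along Sampled Trajectories}

Over short intervals, \eqref{eq:incl} is a perturbed convex gradient flow. The next lemma adapts the standard estimates for such flows.

\begin{lemma}\label{lem:short}
Let $x$ solve~\eqref{eq:incl} on $[0,\tau]$ with $L\tau\le\frac1{50}$. Put $d:=\|x(\tau)-x(0)\|$ and $\tilde G:=G+\ip{H(x(0))}{\cdot}$. Then:
\begin{enumerate}
\item[(i)] $\|x(t)-x(0)\|\le3d$ for all $t\in[0,\tau]$;
\item[(ii)] $\tau\big(\tilde G(x(\tau))-\tilde G(y)\big)\le-\frac14d^2+2d\|x(0)-y\|$ for all $y\in\operatorname{dom}G$;
\item[(iii)] $\tilde G(x(\tau))-\tilde G(x(0))\le-\frac12\int_0^\tau\|\dot x\|^2$.
\end{enumerate}
\end{lemma}

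\begin{proof}
Let $r:=\max_t\|x(t)-x(0)\|$ and $e:=H(x)-H(x(0))$. Then $\|e\|\le Lr$, $-\dot x-e\in\partial\tilde G(x)$, and $\frac d{dt}\tilde G(x)=-\|\dot x\|^2-\ip e{\dot x}$. Item (iii) follows, since $\int\|e\|\|\dot x\|\le L(\int\|\dot x\|)^2\le L\tau\int\|\dot x\|^2$.

Moreover, $\frac d{dt}\tilde G(x)\le\frac14L^2r^2$, so $\tilde G(x(\tau))\le\tilde G(x(t))+\frac14Lr^2$. The subgradient inequality now gives
\begin{equation}\label{eq:evi}
\tfrac12\tfrac d{dt}\|x-y\|^2\le\tilde G(y)-\tilde G(x(\tau))+Lr\big(\tfrac54r+\|x(0)-y\|\big).
\end{equation}
Take $y=x(\tau)$ and use $d\le r$ to obtain $\|x(t)-x(\tau)\|^2\le d^2+0.09r^2$. Hence $r\le2d+0.3r$, which implies (i). For (ii), integrate~\eqref{eq:evi} over $[0,\tau]$, and use $r\le3d$ together with
\[
\tfrac12\|x(0)-y\|^2-\tfrac12\|x(\tau)-y\|^2\le-\tfrac12d^2+d\|x(0)-y\| .\qedhere
\]
\end{proof}

We can now prove the theorem. Put $\tau_0:=1/(50\kappa_KL)$ and fix $s<t$. If $t-s\le\tau_0$, Lemma~\ref{lem:short}(i) shows that $x([s,t])$ lies within $4\|x(t)-x(s)\|$ of $x(t)$. Otherwise, choose $\tau\in[\tau_0/2,\tau_0]$ such that $(t-s)/\tau$ is an integer. The samples $x_k:=x(s+k\tau)$ form an orbit of $\Psi_\tau^K$.

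Consider any segment $x_i,\dots,x_j$ with $i<j$, and set
\[
E:=\|\Delta_i\|^2+\tau\int_{s+(i+1)\tau}^{s+j\tau}\|\dot x\|^2\ \ge\ Q .
\]
Apply Lemma~\ref{lem:short}(ii) with $y=x_j$ on the first sampling interval, and $\tau$ times (iii) on each of the others. The values of $G$ cancel in the sum, which leaves
\[
\tau\Big(\ip{H(x_i)}{x_i-x_j}+\sum_{k=i}^{j-1}\ip{H(x_k)}{\Delta_k}\Big)\le-\tfrac14E+2w\sqrt Q .
\]
The left side differs from $\tau\oint_\Pi H$ by at most $\frac12L\tau(Q+w^2)\le\frac1{100}(Q+w^2)$. Therefore
\begin{equation}\label{eq:circflow}
-\tau\oint_\Pi H\ge\tfrac15E-2R .
\end{equation}

Let $Y:=-\frac\tau{2\kappa_K}H$. Since $e^{-2\nu\tau}\le1-\frac32\nu\tau$, Lemmas~\ref{lem:basic}(i) and~\ref{lem:flowarea} give~\eqref{eq:H1} with $\beta=\nu\tau$ and $\delta=\frac12\nu\tau\ge1/(200\kappa_K^2)$. With $\lambda=e^{L\tau}$ and $\zeta=0$ we have $\chi\le2L\tau\le1/(25\kappa_K)$. By~\eqref{eq:circflow}, $\oint_\Pi Y\ge Q/(10\kappa_K)-R$, so~\eqref{eq:H2} holds with $m=1/(20\kappa_K)$.

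Proposition~\ref{prop:key} now shows that $Q\le c\kappa_K^2w^2$, that $\calA(\Pi)\le c\kappa_K^3w^2$, and that the samples have $c\kappa_K^3$-bounded turning. Take the segment from $x(s)$ to $x(t)$. By Lemma~\ref{lem:short}(i), each point of $x([s,t])$ is within $3\sqrt Q$ of one of its samples. This proves the turning bound for the trajectory. Next, \eqref{eq:circflow} and Lemma~\ref{lem:basic}(i) give
\[
E\le10L\tau\calA(\Pi)+10R\le c\kappa_K^2w^2 .
\]
Division by $\tau$ yields the integral bound, since $\tau_0/2\le\tau\le1/L$.

A limit of $x(t)$ is fixed by every $\Psi_\tau^K$. It is thus an equilibrium, and its image under $P$ is a solution. If $\calC$ is compact, trajectories are bounded. This is clear for $K=0$, and for $K>0$ it follows from $K\dot x=-x+(I-KF)(P(x))$.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:class} and the Corollaries}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
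Clearly (a) implies (b). Assume (c). In the symmetric case $F$ is a gradient, and (a) is~\cite[Th.~3]{source}: on a closed convex set, for a cost with compact sublevel sets and any $K>0$, projected trajectories converge to the set of critical points. In the other case, compactness of $\calC+\bbB$ gives Assumption~\ref{ass}, and (a) follows from Theorem~\ref{thm:flow}.

Suppose that (c) fails. By the margin and by orthogonal invariance, $\calJ$ contains a matrix with $A_{11}+A_{22}<0$ and a matrix with $A_{12}\ne A_{21}$. Some convex combination of the two has both properties. Average it over conjugation by the four rotations through multiples of $\pi/2$ in the first two coordinates. The result is a block-diagonal matrix $F=\operatorname{diag}(-aI+jJ,A')\in\calJ$ with $a>0$ and $j\ne0$.

Let $\calC=\bbB$ and let $K>0$ be arbitrary. On the circle of radius $1+Ka$ in the first coordinate plane, \eqref{eq:aw} reads $\dot x=-jJx/(1+Ka)$. The projected trajectory runs around the unit circle, which contains no solution of~\eqref{eq:vi}. So (b) fails.
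\end{proof}

The same example also makes~\eqref{eq:pds} and~\eqref{eq:pa} rotate forever on the unit circle.

\begin{proof}[Proof of Corollary~\ref{cor:plant}]
Put $\zeta:=\min\{\frac1{200\kappa},\frac{1-a}4\}$ and define $h^\star$ by $h^\star(\frac b\zeta+\frac2K)=\frac{1-a}2$. With $V_k:=V(z_k,u_k)$, the controller obeys~\eqref{eq:sampled} with $\|e_k\|\le hV_k$, and $V_{k+1}\le aV_k+b\|\Delta_k\|$.

Suppose that $hV_k\le\zeta\|\Delta_k\|$ for some $k$. The choice of $\zeta$ and $h^\star$ gives
\[
hV_{k+1}\le(a\zeta+hb)\|\Delta_k\|\le\zeta\big(1-2\zeta-\tfrac{2h}K\big)\|\Delta_k\| .
\]
In particular, $\|e_k\|$ and $\|e_{k+1}\|$ are at most $\zeta\|\Delta_k\|$. As $hF_K$ is $\frac{2h}K$-Lipschitz, we get $\|\Delta_{k+1}\|\ge(1-2\zeta-\frac{2h}K)\|\Delta_k\|$. Thus $hV_{k+1}\le\zeta\|\Delta_{k+1}\|$. By induction, Theorem~\ref{thm:disc} applies from step $k$ on.

If there is no such $k$, then $\|\Delta_k\|<hV_k/\zeta$ and $V_{k+1}\le\frac{1+a}2V_k$ for all $k$. Hence $\sum\|\Delta_k\|<\infty$. In both cases $x_k$ converges. It follows that $V_k\to0$ and that the limit is a zero of $F_K$.
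\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
Put $\omega:=2\alpha M$ and $\tilde F:=F-\omega I$. This map is $2L$-Lipschitz and $(\mu-\omega)$-area-monotone. Define the finite convex function
\[
g_0(y):=\sup\big\{\tfrac\omega2\|u\|^2+\ip{\eta+\omega u}{y-u}\;\big|\;u\in\calS,\ \eta\in N_u\calS\cap M\bbB\big\}.
\]
For $y\in\calS$, prox-regularity bounds each term by $\frac\omega2\|y\|^2$, with equality if $u=y$. So, with $g=g_0+\iota_\calC$, we have $\eta+\omega u\in\partial g(u)$ for all such pairs $(u,\eta)$.

Since $K\omega\le\frac1{25}$, we have $KM<1/(2\alpha)$. Hence $P_\calS$ is single-valued and continuous on $\calS+KM\bbB$, and this set is invariant under~\eqref{eq:aw}~\cite[Sec.~II and proof of Prop.~2]{source}. It also contains the points $x_{k+1}=u_k-KF(u_k)$ generated by~\eqref{eq:pa}. For $x$ in this set, write $x=u+K\eta$ with $u=P_\calS(x)$ and $\eta\in N_u\calS\cap M\bbB$. Put $\tilde x:=x/(1-K\omega)$ and $\tilde K:=K/(1-K\omega)$. Then
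\[
\tilde x=u+\tilde K(\eta+\omega u),\qquad u=(I+\tilde K\partial g)^{-1}(\tilde x),\qquad\tilde F_{\tilde K}(\tilde x)=F(u)+\eta .
\]
Thus $\tilde x$ obeys~\eqref{eq:flow} after a rescaling of time, or~\eqref{eq:sampled} with $h=\tilde K$, for the data $(\tilde F,g,\tilde K)$. Since $\tilde K\le(\mu-\omega)/(24L^2)$, Theorems~\ref{thm:disc} and~\ref{thm:flow} give convergence to a point where $F(u)+\eta=0$.

Finally, \eqref{eq:pds} has a solution from each point of $\calS$, and each solution satisfies $\dot u=-F(u)-\eta$ with $\eta\in N_u\calS\cap M\bbB$~\cite[Sec.~2.4]{awa}. So it solves~\eqref{eq:flow} for the data $(\tilde F,g,0)$ and converges to an equilibrium of that inclusion. By uniqueness for the inclusion, the limit is also an equilibrium of~\eqref{eq:pds}, that is, a solution of~\eqref{eq:vi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Let $S$ be nonexpansive and let $K\le\mu/(33L^2)$. We claim that $T=S\circ(I-KF)$ satisfies the hypotheses of Theorem~\ref{thm:km} with $\sigma^2=2K\mu-K^2L^2$. For mollified $S$ and $F$, this follows from~\eqref{eq:theta} and $\sigma^2\ge64K^2L^2$. The hypotheses are closed convex constraints on $\nabla T$, so they pass to the limit. This settles (i).

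For (ii), write $2P_F-I=I-2K\hat F$ with $\hat F:=F\circ P_F$. Since $P_F$ is bi-Lipschitz, $\nabla\hat F=A(I+KA)^{-1}$ almost everywhere, where $A$ is a Jacobian of $F$. This matrix is within $KL^2/(1-KL)\le\mu/99$ of $A$. So $\hat F$ has constants $\hat\mu=\frac{98}{99}\mu$ and $\hat L=\frac{100}{99}L$, and $2K\le\hat\mu/(33\hat L^2)$. The claim applies with $S=2P_B-I$. In both cases, the fixed-point equation rearranges to the stated inclusion.
\end{proof}

\section{Conclusions}\label{sec:concl}

Strong monotonicity can be replaced by its average over planes in the convergence theory of anti-windup loops, projected dynamical systems, and the projection algorithm. Uniqueness of the solution is lost, but every bounded trajectory still has a limit, and the bounds do not depend on the dimension. Together with the gradient case of~\cite{source}, this accounts for all Jacobian classes on which saturated integral feedback converges.

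Several questions remain. We have not optimized the powers of $\kappa$, and we do not know whether the rate $N^{-1/2}$ or the range $K<4\mu/L^2$ is best possible. State-dependent metrics, which were also raised in~\cite{source}, are not covered by our results.

\end{document}
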